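# A CONVERSE TO THE MINIMUM DISTANCE METHOD FOR MODELS OF FINITE INFORMATION RADIUS

Claude

*Autonomous unpublished manuscript*

Let $M$ be any family of probability measures within Kullback–Leibler divergence $R$ of a fixed measure, and let $\theta$ be any parameter with values in a separable metric space. Suppose that some estimator based on $n$ i.i.d. observations has error at most $r$, with probability $0.95$, however fewer than $\varepsilon n$ of them are replaced. We show that a minimum distance estimator then has error at most $4r$ with $O((nR+1)/\varepsilon^2)$ observations, and tolerates a proportion $\varepsilon/10$ of replacements. For $L_1$-Lipschitz parameters defined and estimable on all distributions, no robustness need be assumed: at fixed accuracy, the empirical measure of $O(n\log n)$ observations matches any estimator based on $n$, up to a constant factor in the error. The factors $R$ and $\log n$ cannot be removed. For $R=\infty$ the converse is false, even for estimation in $L_1$.

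*AMS 2020 subject classifications.* Primary 62G35; secondary 62G05, 62C20.

*Key words and phrases.* Minimum distance estimation, robustness, entropy, estimation of functionals, sample complexity.

**1. Introduction.** The estimator of Yatracos (1985) rests on a class of sets with two properties. The class is rich enough to tell distant members of the model apart, and small enough for the empirical measure to converge uniformly over it. Any such class gives a robust estimator, and Kolmogorov's entropy bounds the size of one such class. An estimator, however, is an arbitrary function of the sample. It may use coincidences between observations, or statistics of higher order, and for tests and functionals these often do much better than empirical frequencies. One would like to know whether the minimum distance method misses any robust estimator.

The purpose of this paper is to show that it misses none, at an explicit price in sample size, when the model has finite information radius $R$. Robustness here means tolerance of a proportion $\varepsilon$ of arbitrary replacements, and the price is a factor of order $R/\varepsilon^2$. No convexity, smoothness or other structure is required of the model or the parameter.

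This identifies the relevant entropy for a general parameter. It is the logarithm of the number of sets needed to separate the values of the parameter. For totally bounded models with bounded densities and fixed $\varepsilon$, it gives the robust sample size, up to constant factors and an additive term logarithmic in Kolmogorov's entropy. For Lipschitz parameters of distributions on a finite set, it gives the ordinary minimax sample size, up to logarithms and powers of the accuracy. Both statements allow constant factors in the accuracy and the contamination level.

Section 2 contains definitions and a discussion of earlier work. In Section 3 we construct a distance from a given estimator and give applications. Section 4 treats Lipschitz parameters. In Section 5 we show that the dependence on $R$ is necessary and describe what is left open.

**2. Notation. Definitions. Earlier work.** Let $\mathscr X$ be a standard Borel space and $M$ a family of probability measures on it. Subsets of $\mathscr X$ and functions on $\mathscr X$ are universally measurable. Let $\theta$ map $M$ into a separable metric space $(\Theta,d)$. A testing problem is the case $\Theta=\{0,1\}$.

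We write $\|P-Q\|$ for the $L_1$ distance, $K(P,Q)$ for the Kullback–Leibler divergence, and $N(a)$ for the number of $L_1$ balls of radius $a$ needed to cover $M$. The empirical measure of $m$ observations is $\mu_m$. The letters $c,C$ denote positive constants, absolute unless they refer to a smoothness class.

DEFINITION. $M$ has *information radius at most $R$* if there is a probability measure $\nu$ with $K(P,\nu)\le R$ for all $P\in M$.

DEFINITION. Let $0<\varepsilon\le1$. A Borel map $T:\mathscr X^n\to\Theta$ is *$(n,\varepsilon,r)$-resistant* if, for every $P\in M$, a sample $y$ from $P^n$ has the following property with probability at least $0.95$:

$$d(T(y'),\theta(P))\le r\quad\text{for every $y'$ that differs from $y$ in fewer than $\varepsilon n$ places.}$$

Such a $y$ is called *good for $P$*. The least $n$ for which a resistant estimator exists is $n^*(\varepsilon,r)$.

This is the replacement model of Donoho and Huber (1983). For $\varepsilon=1/n$ it requires accuracy only.

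For a class $F$ of functions with values in $[0,1]$, put $\|\mu\|_F=\sup_{f\in F}|\int f\,d\mu|$. Sets are identified with their indicators.

DEFINITION. $F$ *separates $\theta$ at $(\varepsilon,r)$* if, for $P,Q\in M$,

$$d(\theta(P),\theta(Q))>r\quad\text{implies}\quad\|P-Q\|_F\ge\varepsilon .$$

The *separation entropy* $H(\varepsilon,r)$ is the logarithm of the least cardinality of a nonempty class of sets with this property.

A minimum distance estimator is $\theta(\hat P)$, where $\hat P\in M$ brings $\|\hat P-\mu_m\|_F$ within $\gamma$ of its infimum over $M$. For every $P\in M$,

$$\|\hat P-P\|_F\le 2\|\mu_m-P\|_F+\gamma. \tag{1}$$

The method consists in making the right side of (1) smaller than the margin $\varepsilon$. Lemma 2 of Yatracos (1985) gives $H(r/4,r)\le2\log N(r/8)$ whenever $d(\theta(P),\theta(Q))\le\|P-Q\|$. For a given parameter $H$ may be far smaller.

The next lemma is the usual PAC-Bayesian substitute for a union bound; see McAllester (1999).

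LEMMA 1. *Let $\{A_w;w\in W\}$ be a jointly measurable family of sets and $\pi_0$ a probability measure on $W$. Let $F$ consist of the functions $f_\pi(x)=\pi\{w:x\in A_w\}$ with $K(\pi,\pi_0)\le\kappa$. Let $\Delta$ be a random signed measure such that*

$$Ee^{\lambda\Delta(A)}\le e^{\lambda^2v/2}\quad\text{for all sets $A$ and all real $\lambda$.}\tag{2}$$

*Then $\|\Delta\|_F\le[2v(\kappa+\log(2/\delta))]^{1/2}$ outside an event of probability $\delta$. Also $E\|\Delta\|_F\le[2v(\kappa+\log2)]^{1/2}$, where the expectation is outer.*

PROOF. For $\lambda>0$ put $Z=\int(e^{\lambda\Delta(A_w)}+e^{-\lambda\Delta(A_w)})\,\pi_0(dw)$. The variational formula for $K$ gives $\lambda\|\Delta\|_F\le\kappa+\log Z$. By (2), $EZ\le2e^{\lambda^2v/2}$. Apply Markov's or Jensen's inequality and optimize over $\lambda$. ∎

By Hoeffding (1963), $\Delta=\mu_m-P$ satisfies (2) with $v=1/(4m)$ when the sample is i.i.d. from $P$.

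The minimum distance principle goes back to Wolfowitz (1957). Donoho and Liu (1988) proved its near optimal robustness at the population level. Suitable classes $F$ have been designed for many problems, by Devroye and Lugosi (2001), Gao, Liu, Yao and Zhu (2019), and Zhu, Jiao and Steinhardt (2022), among others. Compton and Li (2026) extend the approach to Hellinger loss. These works pass from a class to an estimator. The entropy lower bounds of Birgé (1983) and Yang and Barron (1999) use packings of the parameter space, and give no corresponding converse for a general test or functional.

Two devices in Section 3 are borrowed. The number of replacements needed to move an estimate is a standard statistic in differential privacy; see Dwork and Lei (2009), Hopkins, Kamath, Majid and Narayanan (2023), and Asi, Ullman and Zakynthinou (2023). Feldman and Ghazi (2017) reduced queries on several observations to queries on one by exchanging the observations one at a time. Applied to an arbitrary test, such an exchange leaves a margin of order $1/n$. Applied to the number of replacements, it leaves a margin of order $\varepsilon$.

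Section 4 uses moment matching, as in Lepski, Nemirovski and Spokoiny (1999), P. Valiant (2011), Valiant and Valiant (2011) and Wu and Yang (2016). Those papers treat particular or symmetric functionals. We match moments around an arbitrary distribution and make no symmetry assumption.

**3. Construction of the distance.** Let $W=\{1,\dots,n\}\times\mathscr X^{2n-1}$, and write its points as $w=(i,z,y^-)$, with $z\in\mathscr X^n$ and $y^-=(y_j)_{j\ne i}$. For $P,Q\in M$ let $\pi_{PQ}$ be the following law on $W$. The index $i$ is uniform. Given $i$, all coordinates are independent, the $y_j$ with $j<i$ have law $Q$, and the remaining coordinates have law $P$.

LEMMA 2. *If an $(n,\varepsilon,r)$-resistant estimator exists, there is a jointly measurable family of sets $\{A_w;w\in W\}$ such that*

$$\int[Q(A_w)-P(A_w)]\,\pi_{PQ}(dw)\ge\tfrac45\varepsilon \tag{3}$$

*for all $P,Q\in M$ with $d(\theta(P),\theta(Q))>4r$.*

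PROOF. Let $T$ be the estimator and $k=\lceil\varepsilon n\rceil$. For $z,y\in\mathscr X^n$ let $L(z,y)$ be the least number of coordinates of $y$ that must be changed to reach some $y'$ with

$$d(T(y'),T(z))\le2r .$$

If this number exceeds $k$, put $L(z,y)=k$. The function $L$ does not depend on $P$ or $Q$.

Changing one coordinate of $y$ changes $L$ by at most one. Fix $w=(i,z,y^-)$ and regard $L$ as a function of $y_i=x$. It is integer valued, and any two of its values differ by at most one. Hence it equals its minimum over $x$ plus the indicator of a set, which we call $A_w$. The sets $\{L\le j\}$ and $\{\min_xL\le j\}$ are analytic, so the family is universally measurable in $(w,x)$.

Now take $P,Q$ as in the statement. Let $e_i$ be the expectation of $L(z,y)$ when $z$ and $y$ are independent with laws $P^n$ and $Q^i\otimes P^{n-i}$.

If $z$ and $y$ are both good for $P$, then $L=0$. Therefore $e_0\le0.1k$.

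If $z$ is good for $P$ and $y$ is good for $Q$, every $y'$ obtained by at most $k-1$ changes satisfies

$$d(T(y'),T(z))\ge d(\theta(P),\theta(Q))-2r>2r,$$

so $L=k$. Therefore $e_n\ge0.9k$.

Integrating first over $y_i$ shows that $e_i-e_{i-1}$ is the conditional expectation of $Q(A_w)-P(A_w)$ given $i$, under $\pi_{PQ}$. The left side of (3) is thus $(e_n-e_0)/n\ge0.8k/n\ge0.8\varepsilon$. ∎

THEOREM 1. *Let $M$ have information radius at most $R$, and suppose that an $(n,\varepsilon,r)$-resistant estimator of $\theta$ exists. Then there is a class $F$ with the following properties.*

(a) *$F$ separates $\theta$ at $(4\varepsilon/5,\,4r)$.*

(b) *For an i.i.d. sample of any size $m$ from any probability measure $P'$, with probability at least $1-\delta$,*

$$\|\mu_m-P'\|_F\le\Big[\frac{2nR+\log(2/\delta)}{2m}\Big]^{1/2}.$$

(c) *Let $m\ge50\,\varepsilon^{-2}(2nR+\log(2/\delta))$ and $\gamma=\varepsilon/10$. Suppose that $P\in M$, that the sample is i.i.d. from some $P'$ with $\|P'-P\|\le\varepsilon/5$, and that fewer than $\varepsilon m/10$ observations are then replaced arbitrarily. With probability at least $1-\delta$, every minimum distance estimator for $F$ satisfies $d(\theta(\hat P),\theta(P))\le4r$.*

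PROOF. Let $\pi_0$ be the product of the uniform law on $\{1,\dots,n\}$ and $\nu^{2n-1}$. Let $F$ be the class of Lemma 1, for the sets of Lemma 2 and $\kappa=2nR$.

Divergences add over independent coordinates, so $K(\pi_{PQ},\pi_0)\le2nR$ for all $P,Q\in M$. Thus $f_{\pi_{PQ}}\in F$, and (3) gives (a). Lemma 1 gives (b).

In (c), the sampling error, the difference between $P'$ and $P$, and the replacements each contribute at most $\varepsilon/10$ to $\|\mu_m-P\|_F$. By (1), $\|\hat P-P\|_F\le0.7\varepsilon$. Now apply (a). ∎

When the densities are bounded, the class can be taken to be a finite class of sets, as in Yatracos's construction.

THEOREM 2. *Let $0<\varepsilon\le1$.*

(a) *For every model, $n^*(\varepsilon/5,r)\le13\,\varepsilon^{-2}(H(\varepsilon,r)+4)$.*

(b) *If $M$ is totally bounded and $dP/d\nu\le B$ for all $P\in M$, where $\nu$ is a probability measure, then*

$$H(\varepsilon/4,4r)\le2\,n^*(\varepsilon,r)\log B+\log\frac{6(1+\log N(\varepsilon/20))}{\varepsilon}.$$

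(c) *If $2\le|\mathscr X|<\infty$, then $H(4\varepsilon/5,4r)\le3\,n^*(\varepsilon,r)\log|\mathscr X|$.*

PROOF. (a) This is the classical direction. Let $F$ attain $H=H(\varepsilon,r)$. If $n\ge12.5\,\varepsilon^{-2}(H+\log40)$, Hoeffding's inequality and a union bound give $\|\mu_n-P\|_F\le\varepsilon/5$ with probability $0.95$. The replacements add at most $\varepsilon/5$. With $\gamma=\varepsilon/10$, the right side of (1) is less than $\varepsilon$.

(b) Put $n=n^*(\varepsilon,r)$ and $N=N(\varepsilon/20)$. Call $(P,Q)$ distant if $d(\theta(P),\theta(Q))>4r$. Cover $M$ by $N$ balls of radius $\varepsilon/20$. From each ordered pair of balls that contains a distant pair, choose one as a representative.

For a representative, (3) shows that the event

$$\{w:Q(A_w)-P(A_w)\ge0.4\varepsilon\}$$

has $\pi_{PQ}$-probability at least $0.4\varepsilon$. Since $\pi_{PQ}\le B^{2n}\pi_0$, its $\pi_0$-probability is at least $p=0.4\varepsilon B^{-2n}$.

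Draw $t=\lceil(2\log N+1)/p\rceil$ points independently from $\pi_0$. A given event is missed with probability less than $N^{-2}$, so some choice of the points meets all the events. Every distant pair is then separated by one of the $t$ sets by at least $0.4\varepsilon-0.1\varepsilon$. Finally, $t\le6(1+\log N)B^{2n}/\varepsilon$.

(c) Take all the sets $A_w$. There are at most $n|\mathscr X|^{2n-1}\le|\mathscr X|^{3n}$ of them. ∎

Theorem 1 also reduces lower bounds, over all resistant estimators, to a computation for a single set.

PROPOSITION 1. *Let $M$ have information radius at most $R$. Let $(P,Q)$ be a random pair of its members, with finitely many values, such that $d(\theta(P),\theta(Q))>4r$ always and $\Delta=Q-P$ satisfies (2). Then every $(n,\varepsilon,r)$-resistant estimator has*

$$2nR+\log2\ge\frac{8\varepsilon^2}{25\,v}.$$

PROOF. For the class of Theorem 1, part (a) and Lemma 1 give $4\varepsilon/5\le E\|Q-P\|_F\le[2v(2nR+\log2)]^{1/2}$. ∎

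*Some applications.* (i) Consider a Hölder ball of densities of smoothness $q$ on $[0,1]^s$. We test the uniform law $U$ against the members at $L_1$ distance at least $a$ from it, with $a$ small.

Divide the cube into $D\asymp a^{-s/q}$ congruent cubes. On each, place a copy $\phi_j$ of a fixed smooth bump, with $\int\phi_j=0$ and $\int|\phi_j|=1/D$. For a suitable constant in $D$, the densities $1+a\sum_j\sigma_j\phi_j$, $\sigma_j=\pm1$, belong to the ball. Together with $U$ they form a submodel with $R\le Ca^2$.

For random signs, $(Q_\sigma-U)(A)=\sum_j\sigma_jt_j$ with $|t_j|\le a/D$. So (2) holds with $v=a^2/D$. Proposition 1 with $\varepsilon=a/20$ gives $n\ge ca^{-2-s/q}$.

Conversely, let $p_i$ run over the densities of an $a/4$-net. The sets $\{p_i>1\}$ separate the hypotheses with margin $a/4$. By Kolmogorov and Tihomirov (1959) and Theorem 2(a), $Ca^{-2-s/q}$ observations suffice.

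A test that resists a proportion $a/20$ of replacements therefore has the estimation rate $n^{-q/(2q+s)}$. The faster testing rate $n^{-2q/(4q+s)}$ of Ingster (1987) is lost.

(ii) The proof of Theorem 1(c) uses the distribution of the new sample only through (2). Consider a stationary Markov chain whose transition operator has norm $\rho<1$ on the centered square integrable functions. By Fan, Jiang and Sun (2021), (2) holds with $v=(1+\rho)/[4m(1-\rho)]$. Theorem 1(c) thus holds for such a chain with stationary law $P'$, once $m$ is multiplied by $(1+\rho)/(1-\rho)$. In a model of finite radius, resistance to outliers under independence yields an estimator that resists this dependence as well.

**4. Lipschitz parameters.** In this section $M$ is the set of all probability measures on $\mathscr X$, and $\theta$ is a Borel map with

$$d(\theta(P),\theta(Q))\le\|P-Q\|.\tag{4}$$

An example is the $L_1$ distance from $P$ to a given separable model, which measures how wrong that model is. Here $\theta(\mu_m)$ is the minimum distance estimator for the class of all sets. We show that estimability alone forces it to work, so that the assumption of resistance can be dropped.

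LEMMA 3. *Let $b\ge1$ and let $\ell\ge1$ be an integer. There is a finite signed measure $\tau$ on $[b,2b\ell^2]$ such that*

$$\int u^j\,d\tau=1\quad(2\le j\le\ell+2),\qquad\int u^2\,d|\tau|\le8 .$$

*In particular, $\int u\,d|\tau|\le8/b$.*

PROOF. Let $p$ be a polynomial of degree at most $\ell$ that is bounded by one on $J=[b,b(1+\ell^2)]$. By the extremal property of the Chebyshev polynomial $T_\ell$,

$$|p(1)|\le T_\ell(1+2/\ell^2)\le e^2<8 .$$

The theorems of Hahn–Banach and Riesz give a signed measure $\tau_0$ on $J$, of total variation at most $8$, with $\int p\,d\tau_0=p(1)$ for all polynomials of degree at most $\ell$. Take $d\tau=u^{-2}d\tau_0$. ∎

THEOREM 3. *Assume (4). Suppose that an estimator $T$ based on $n$ observations satisfies $P^n[d(T,\theta(P))>r]\le0.05$ for every probability measure $P$. Then, for every $P$ and every $m$,*

$$E_P\,d(\theta(\mu_m),\theta(P))\le2r+C\Big(\frac{n\log 2n}{m}+\frac1{\sqrt m}\Big).$$

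PROOF. We construct two random measures, one near $P$ and one near $\mu_m$, which $n$ observations cannot tell apart. Put

$$s=100n,\qquad\ell=\lceil\log_2(3600s)\rceil,\qquad b=\frac m{24s\ell},\qquad\lambda=\frac sm .$$

Then $1/b\le Cn(\log2n)/m$. The loss is at most $2$, so we may assume $b\ge1$. Let $\tau=\tau^+-\tau^-$ be given by Lemma 3.

*The two measures.* For a finite measure $\eta$ on $(0,\infty)$, let $\Xi(\eta)=m^{-1}\sum u\,\delta_x$, where the sum is over the points $(x,u)$ of a Poisson process with intensity $mP\otimes\eta$. Its expected mass is $\int u\,d\eta$. Using independent processes, define

$$G_1=P+\Big(\int u\,d\tau^-\Big)P+\Xi(\tau^+),\qquad G_2=\Xi(\delta_1)+\Big(\int u\,d\tau^+\Big)P+\Xi(\tau^-).$$

In each case the last two terms together have expected mass at most $8/b$.

We may write $\Xi(\delta_1)=m^{-1}\sum_{i\le m'}\delta_{X_i}$, where the $X_i$ are i.i.d. from $P$ and $m'$ is Poisson with mean $m$. Let $\mu_m$ be the empirical measure of $X_1,\dots,X_m$, and let $\bar G_1,\bar G_2$ be the measures normalized to mass one. Normalization at most doubles the distance to a probability measure. Hence

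$$E\|\bar G_1-P\|\le16/b,\qquad E\|\bar G_2-\mu_m\|\le16/b+2/\sqrt m.\tag{5}$$

*The two samples.* Given $G_i$, draw a Poisson sample with intensity $sG_i$. Each point $(x,u)$ produces a Poisson number of copies of $x$, with mean $\lambda u$. Unconditionally, the sample is therefore a superposition of independent Poisson processes of $k$-fold points, $k\ge1$. Their intensities have the form $a_kP$ for $G_1$ and $a_k'P$ for $G_2$, where

$$a_k-a_k'=m\int e^{-\lambda u}\frac{(\lambda u)^k}{k!}\,d(\tau-\delta_1)(u)+s\Big(1-\int u\,d\tau\Big)1_{\{k=1\}}.$$

The integrand equals $\sum_{j\ge k}(-1)^{j-k}\binom jk(\lambda u)^j/j!$. The term $j=1$ cancels the last summand, and the terms $2\le j\le\ell+2$ vanish by Lemma 3.

Put $u_*=2b\ell^2$. For the remaining $j$ we have $|\int u^j\,d(\tau-\delta_1)|\le9u_*^{j-1}$. Since $2\lambda u_*=\ell/6$,

$$\sum_k|a_k-a_k'|\le18s\sum_{j>\ell}\frac{(\ell/6)^{j-1}}{j!}\le18s\sum_{j\ge\ell}2^{-j}\le0.01 .$$

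The two samples can thus be coupled to agree with probability at least $0.99$.

*Comparison.* Order a sample at random and let $\tilde T$ be $T$ applied to its first $n$ points, if it has that many. Given $G_i$ and the number of points, these are i.i.d. from $\bar G_i$.

The mass of $G_1$ is at least one, so the first sample has fewer than $n$ points with probability at most $0.02$. By the hypothesis on $T$, (4), (5) and Markov's inequality, the event

$$\{\tilde T\text{ is defined and }d(\tilde T,\theta(P))\le r+1600/b\}$$

has probability at least $0.92$ for the first sample. It then has probability at least $0.91$ for the second.

For the second sample, $\tilde T$ is defined and farther than $r$ from $\theta(\bar G_2)$ with probability at most $0.05$. Also $\|\bar G_2-\mu_m\|\le1600/b+200/\sqrt m$, except with probability $0.01$. Therefore $Z=d(\theta(\mu_m),\theta(P))$ satisfies

$$Z\le2r+3200/b+200/\sqrt m$$

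with probability at least $0.85$.

One observation changes $Z$ by at most $2/m$. By McDiarmid (1989), each of the events $Z-EZ\ge t$ and $Z-EZ\le-t$ has probability at most $e^{-mt^2/2}$. Taking $t=m^{-1/2}$ in the second gives $EZ\le2r+3200/b+201/\sqrt m$. ∎

The logarithm is needed. The $L_1$ distance to the uniform law on $k$ points can be estimated to any fixed accuracy with $O(k/\log k)$ observations (Valiant and Valiant, 2011). Yet $\mu_m$ is at distance at least one from that law whenever $m\le k/2$. The logarithmic gain over the empirical estimator, known for several particular functionals, is therefore the largest possible at fixed accuracy for any parameter satisfying (4).

COROLLARY. *Assume (4) and $2\le|\mathscr X|<\infty$. Let $n(r)$ be the least number of i.i.d. observations with which $\theta(P)$ can be estimated to accuracy $r$, with probability $0.95$, for every $P$. For $0<r\le1$,*

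$$\frac{r^2}{208}\,n(16r)-4\ \le\ H(r/4,16r)\ \le\ C\Big(\frac{n(r)\log2n(r)}{r}+\frac1{r^2}\Big)\log|\mathscr X| .$$

PROOF. The left inequality is Theorem 2(a). For the right one, let $m$ be a large constant multiple of the expression in parentheses. By Theorem 3 and the concentration of $Z$, the error of $\theta(\mu_m)$ is at most $3r$ with probability $0.95$. Fewer than $rm/2$ replacements add at most $r$. Thus $\theta(\mu_m)$ is $(m,r/2,4r)$-resistant, and Theorem 2(c) applies. ∎

**5. The role of the radius. Some further remarks.**

5.1. The linear dependence on $R$ in Theorem 1 cannot be improved. Let $U$ be uniform on $\{-1,1\}^D$. For $\sigma\in\{-1,1\}^D$ let $Q_\sigma$ be the product measure with mean $a\sigma$. The model consisting of $U$ and all the $Q_\sigma$ has radius at most $Da^2$. We test $U$ against the other members.

Let $1\le m\le1/(2a^2)$. Write a sample of size $m$ from $U$ as the rows of an array, and take the sign of each column sum, breaking ties at random. This sign has correlation at least $(2m)^{-1/2}$ with each entry of its column, by Khintchine's inequality (Szarek, 1976). Flip it independently so as to reduce the correlation to $a$, and call the resulting vector $\sigma$.

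Given $\sigma$, each row has law $Q_\sigma$. That is,

$$Q_\sigma-U=E[\mu_m-U\mid\sigma].\tag{6}$$

It follows that $\min_\sigma\|Q_\sigma-U\|_F\le E\|\mu_m-U\|_F$ for every class $F$. At sample size $m$, no class has a margin larger than its expected sampling error.

Now take $a^2=1/(2m)$ and $D=160m^2$, so that the radius is at most $80m$. Label a pair of observations $1$ if their inner product is at least $Da^2/2$, and $0$ otherwise. By Hoeffding's inequality the label is wrong with probability at most $e^{-Da^4/8}=e^{-5}$.

Among four observations, look for three whose pairs all carry the same label, and report that label. If the six original labels are right, one replacement leaves such a triple with the right label and creates none with the wrong one. Since $6e^{-5}<0.05$, this test is $(4,1/2,0)$-resistant, however large $m$ is.

For general $a$ and $D$, (6) and Jensen's inequality give (2) with $v=1/(4m)$. With $\alpha^2=Da^2$ and $\varepsilon\ge Ca$, Proposition 1 yields $n\ge cD\varepsilon^2/\alpha^4$. This is the contamination term that Canonne, Hopkins, Li, Liu and Narayanan (2023) showed to be optimal, up to logarithms, in the Gaussian version of the problem.

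5.2. With infinite radius the method can fail completely, even when the parameter is $P$ itself. The example iterates a phenomenon of Neyman and Scott (1948): two observations reveal the mean square of infinitely many means without revealing the means.

THEOREM 4. *There are a model $M$ on the Cantor space and a member $U\in M$ with the following properties.*

(a) *For every $n\ge2$ there is an estimator that recovers each $P\in M$ exactly, with probability one, however fewer than $(n-1)/2$ observations are replaced.*

(b) *For every class $F$ and every $m\ge2$, some $Q\in M$ has $\|Q-U\|=2$ and $\|Q-U\|_F\le E_U\|\mu_m-U\|_F$, where the expectation is outer.*

*Hence no class both separates distant members of $M$ with a positive margin and satisfies a uniform law of large numbers under $U$.*

PROOF. Let $I$ be the set of finite sequences $(i_1,s_1,i_2,\dots,s_{j-1},i_j)$, where the $i$'s are positive integers and the $s$'s are signs. It is partitioned into infinite blocks: the root block $\{(i);i\ge1\}$ and the blocks

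$$B(t,s)=\{(t,s,i);i\ge1\},\qquad t\in I,\ s=\pm1 .$$

Let $U$ be uniform on $\mathscr X=\{-1,1\}^I$.

Given $\sigma\in\{-1,1\}^I$, declare the root block active. Whenever $t$ lies in an active block, declare $B(t,\sigma_t)$ active. No other block is active. Let $Q_{m,\sigma}$ be the product measure whose $t$th coordinate has mean $\sigma_t/m$ in active blocks and mean zero elsewhere. The model consists of $U$ and all the $Q_{m,\sigma}$ with $m\ge2$. By the strong law in the root block, each $Q_{m,\sigma}$ is singular with respect to $U$.

(a) Let $X,X'$ be independent observations. In every block the averages of $X_tX_t'$ converge almost surely. The limit is $m^{-2}$ if the block is active and $0$ otherwise. Under $U$ all limits vanish. These limits determine $m$, the active blocks, and the signs $\sigma_t$ in the active blocks. Two observations thus determine the measure.

Label each pair of observations with the member it determines, if any. Report the label of a largest group of observations whose pairs all carry one label. After $k$ replacements, the $n-k$ untouched observations form a group with the right label. A group with another label contains at most one of them, so it has at most $k+1<n-k$ elements.

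(b) Fix $m$ and draw $\sigma$ uniformly. Fill an array of $m$ rows, with columns indexed by $I$, with independent fair signs. In each active column $t$, overwrite one uniformly chosen entry by $\sigma_t$, independently for different columns. Given $\sigma$, every row has law $Q_{m,\sigma}$.

Whether $t$ is active depends only on the signs indexed by shorter sequences. Given all the variables indexed by shorter sequences, the columns of a given length therefore consist of independent fair signs. Unconditionally, the rows are i.i.d. from $U$.

So (6) holds with $Q_{m,\sigma}$ in place of $Q_\sigma$. If $G$ is a Borel majorant of $\|\mu_m-U\|_F$ whose mean is the outer expectation, then $\|Q_{m,\sigma}-U\|_F\le E[G\mid\sigma]$. Choose $\sigma$ for which the right side is at most $EG$. ∎

5.3. The class in Theorem 1 is built from the given estimator, and we make no claim about computing with it. The theorem preserves the order of the sample size when $R=O(\varepsilon^2)$, as in application (i), and when $R$ and $\varepsilon$ are fixed. When $\varepsilon^2$ is much smaller than $R$, it does not preserve rates of convergence.

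Resistance is also a stronger requirement than the robustness of Yatracos (1985), where the sample remains i.i.d. from a distribution near the model. Theorem 1(c) delivers both kinds of robustness, but its hypothesis is the stronger one. Under the weaker hypothesis we can only take $\varepsilon=1/n$, which gives $m=O(n^2(nR+1))$. On finite spaces, Blanc and Valiant (2025) relate the two kinds of contamination with a polynomial loss in sample size. Theorem 3 gives a nearly linear converse when the parameter is Lipschitz and estimable on all distributions. Whether one holds under the weaker hypothesis for every model of bounded radius remains open.

**REFERENCES**

ASI, H., ULLMAN, J. and ZAKYNTHINOU, L. (2023). From robustness to privacy and back. *Proc. 40th Internat. Conf. Machine Learning.*

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* **65** 181–237.

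BLANC, G. and VALIANT, G. (2025). Adaptive and oblivious statistical adversaries are equivalent. *Proc. 57th ACM Symp. Theory of Computing.*

CANONNE, C. L., HOPKINS, S. B., LI, J., LIU, A. and NARAYANAN, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. *Proc. 64th IEEE Symp. Foundations of Computer Science.*

COMPTON, S. and LI, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

DEVROYE, L. and LUGOSI, G. (2001). *Combinatorial Methods in Density Estimation.* Springer, New York.

DONOHO, D. L. and HUBER, P. J. (1983). The notion of breakdown point. *A Festschrift for Erich L. Lehmann* 157–184. Wadsworth, Belmont.

DONOHO, D. L. and LIU, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

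DWORK, C. and LEI, J. (2009). Differential privacy and robust statistics. *Proc. 41st ACM Symp. Theory of Computing.*

FAN, J., JIANG, B. and SUN, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *J. Mach. Learn. Res.* **22**.

FELDMAN, V. and GHAZI, B. (2017). On the power of learning from $k$-wise queries. *Proc. 8th Innovations in Theoretical Computer Science Conf.*

GAO, C., LIU, J., YAO, Y. and ZHU, W. (2019). Robust estimation and generative adversarial nets. *Internat. Conf. Learning Representations.*

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

HOPKINS, S. B., KAMATH, G., MAJID, M. and NARAYANAN, S. (2023). Robustness implies privacy in statistical estimation. *Proc. 55th ACM Symp. Theory of Computing.*

INGSTER, YU. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31** 333–337.

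KOLMOGOROV, A. N. and TIHOMIROV, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspehi Mat. Nauk* **14**(2) 3–86.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

MCALLESTER, D. A. (1999). Some PAC-Bayesian theorems. *Machine Learning* **37** 355–363.

MCDIARMID, C. (1989). On the method of bounded differences. *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

NEYMAN, J. and SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16** 1–32.

SZAREK, S. J. (1976). On the best constants in the Khinchin inequality. *Studia Math.* **58** 197–208.

VALIANT, G. and VALIANT, P. (2011). The power of linear estimators. *Proc. 52nd IEEE Symp. Foundations of Computer Science.*

VALIANT, P. (2011). Testing symmetric properties of distributions. *SIAM J. Comput.* **40** 1927–1968.

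WOLFOWITZ, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28** 75–88.

WU, Y. and YANG, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* **62** 3702–3720.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.

ZHU, B., JIAO, J. and STEINHARDT, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.* **50** 2256–2283.
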